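# A Short Proof of a Corrected Bound on the Quantitative Resilience of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that loses control authority over some of its actuators may still reach the origin, but later. Its quantitative resilience $r_q$ is the worst ratio of the minimal reach times before and after the loss. We consider stable linear systems with symmetric input bounds, whose remaining actuators can overpower the faulty ones in every direction. Bouvier and Ornik stated that $r_q$ is then at least the larger of two numbers: a ratio of eigenvalues of Lyapunov matrices and a ratio of input magnitudes. That statement is false as printed, and their argument yields only the smaller number. We prove that the ratio of input magnitudes is a lower bound by itself. The proof is one substitution, which replays a nominal trajectory at a lower speed. If the number of actuators is unrestricted, no larger bound can be built from the same data. If the drift leaves the nominal input set invariant, as in their temperature control example, the substitution gives the exact value of $r_q$.

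## I. INTRODUCTION

An actuator that ignores its commands but keeps its full strength must be counteracted by the others. How much time does this cost? Bouvier, Xu and Ornik [3] introduced the quantitative resilience $r_q$ to answer this question for driftless systems. Bouvier and Ornik then turned to systems with a Hurwitz drift matrix $A$. Their main estimate [1, Theorem 4], repeated in [2, Theorem 7], reads

$$
r_q\ \ge\ \max(\kappa,\rho),\qquad
\kappa:=\frac{\lambda^P_{min}\lambda^Q_{min}}{\lambda^P_{max}\lambda^Q_{max}},\qquad
\rho:=\frac{z^P_{min}}{b^P_{max}}. \tag{1}
$$

Here $P,Q\succ0$ solve $A^\top P+PA=-Q$. In the $P$-norm, $b^P_{max}$ is the size of the largest nominal input, and $z^P_{min}$, assumed positive, is the input size that remains available in every direction after the malfunction.

The argument of [1] bounds the two reach times separately, by integrating two Lyapunov differential inequalities. It relies on Brammer's controllability criterion [4], on the existence of optimal inputs, and on the finite-time convergence of a discontinuous feedback. It then minimizes a quotient of logarithms. The simplest version we know is that of [2], which follows the same plan and shortens the integrations with a comparison lemma.

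**Inequality (1) cannot be proved as printed, because $r_q\ge\kappa$ is false**, already for a scalar system. Once the final minimization is corrected, the argument of [1] gives

$$
r_q\ \ge\ \min(\kappa,\rho). \tag{2}
$$

Our main contribution is a proof, a few lines long, that $r_q\ge\rho$. This implies (2), improves it whenever $\kappa<\rho$, and coincides with (1) whenever $\kappa\le\rho$. It needs only $Q\succeq0$. We estimate neither reach time and use none of the tools listed above. Instead, we turn each nominal trajectory $x(t)$ into the trajectory $e^{(1-\rho)At}x(\rho t)$, which the malfunctioning system can follow. We also show that this is the strongest possible repair of (1): no larger function of $A$, $P$, $Q$, $z^P_{min}$ and $b^P_{max}$ is a lower bound for all choices of actuators.

Several ingredients are classical. Cancelling a measured adversarial input through a difference of sets is due to Pontryagin [5] and Hájek [6], and its use for resilience comes from [1]. For $A=0$ our substitution is a plain rescaling of time, akin to the homogeneity used in [3]. Contraction semigroups are also used to keep a modified control admissible in the theory of time-optimal control, for instance in [7, Section 4]. We know of no earlier use of the substitution above to compare reach times.

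Section II fixes the setting, and Section III proves the elementary facts that we need. Section IV contains the proof of the bound, followed by the counterexample and the optimality results. Section V solves the temperature control example of [1] exactly.

*Notation:* The interior and boundary of a set $X$ are $\operatorname{int}(X)$ and $\partial X$. For $P\succ0$, we write $\|x\|_P:=\sqrt{x^\top Px}$, and $\lambda^P_{min}$, $\lambda^P_{max}$ for the extreme eigenvalues. The Euclidean unit sphere is $\mathbb S$, the coordinate vectors are $e_i$, their sum is $\mathbf 1$, and $\|x\|_1:=\sum_i|x_i|$.

## II. PROBLEM STATEMENT

We work in the setting of [1, Section IV]. The nominal system is

$$
\dot x=Ax+\bar B\bar u,\qquad x(0)=x_0\in\mathbb R^n,\qquad \bar u(t)\in\bar{\mathcal U}:=[-1,1]^{m+p}. \tag{3}
$$

Write $\bar B=[B\ \ C]$, where the $p$ columns of $C$ are the faulty actuators. The malfunctioning system is

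$$
\dot x=Ax+Bu+Cw,\qquad x(0)=x_0, \tag{4}
$$

with control $u(t)\in\mathcal U:=[-1,1]^m$ and undesirable input $w(t)\in\mathcal W:=[-1,1]^p$. The controller measures $w$. Signals are piecewise continuous, and all proofs apply unchanged to measurable signals.

The reach times and the quantitative resilience are

$$
T_N^*(x_0):=\inf_{\bar u(\cdot)}\{T>0: x(T)=0\text{ in (3)}\},
$$

$$
T_M^*(x_0):=\sup_{w(\cdot)}\ \inf_{u(\cdot)}\{T>0: x(T)=0\text{ in (4)}\},
$$

$$
r_q:=\inf_{x_0\in\mathbb R^n}\frac{T_N^*(x_0)}{T_M^*(x_0)},
$$

where the ratio is taken to be $1$ at $x_0=0$.

The inputs available before the malfunction, and those that can be guaranteed after it, form the sets

$$
\mathcal N:=\bar B\bar{\mathcal U},\qquad
\mathcal Z:=\{z\in\mathbb R^n: z-Cw\in B\mathcal U\ \text{ for all } w\in\mathcal W\}.
$$

Both are compact, convex and symmetric, and $\mathcal Z\subseteq B\mathcal U\subseteq\mathcal N$.

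**Assumption 1.** We have $0\in\operatorname{int}(\mathcal Z)$, and $P\succ0$ satisfies $A^\top P+PA\preceq0$.

The hypotheses of (1) in [1] and [2] imply Assumption 1. We define

$$
z^P_{min}:=\min_{z\in\partial\mathcal Z}\|z\|_P,\qquad b^P_{max}:=\max_{b\in\mathcal N}\|b\|_P,
$$

so that $\rho=z^P_{min}/b^P_{max}\in(0,1]$.

**Problem 1.** Under Assumption 1, find the best lower bound on $r_q$ that depends only on $A$, $P$, $z^P_{min}$ and $b^P_{max}$.

These data determine $Q$, so they include everything that appears on the right of (1).

## III. PRELIMINARIES

Consider the auxiliary system

$$
\dot y=Ay+z,\qquad y(0)=x_0,\qquad z(t)\in\mathcal Z. \tag{5}
$$

We need only the easy direction of Hájek's duality [6].

**Proposition 1.** *If a solution of (5) satisfies $y(T)=0$ with $T>0$, then $T_M^*(x_0)\le T$.*

*Proof.* Given $w(\cdot)$, the definition of $\mathcal Z$ provides $u(t)\in\mathcal U$ with $Bu(t)+Cw(t)=z(t)$. Then $y$ solves (4).

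To make $u$ piecewise continuous, take $u=\sigma(z-Cw)$, where $\sigma:B\mathcal U\to\mathcal U$ is a continuous right inverse of $B$. To obtain $\sigma$, triangulate the polytope $B\mathcal U$, send each vertex to a preimage in $\mathcal U$, and extend affinely on each simplex. ∎

Assumption 1 has two immediate consequences:

$$
\|z\|_P\le z^P_{min}\ \Longrightarrow\ z\in\mathcal Z,
\qquad\qquad
\|e^{At}x\|_P\le\|x\|_P\quad\text{for } t\ge0. \tag{6}
$$

The first holds because a segment from $0$ to a point outside $\mathcal Z$ meets $\partial\mathcal Z$ before its end. The second holds because $\frac{d}{dt}\|\xi\|_P^2=\xi^\top(A^\top P+PA)\xi\le0$ along $\dot\xi=A\xi$.

The ratio of reach times is well defined, since $0<T_N^*(x_0)\le T_M^*(x_0)<\infty$ for $x_0\ne0$. The first inequality holds because the inputs are bounded, and the second follows by taking $w=0$. For the third, use the classical input $z(t)=-e^{At}x_0/T$. It yields $y(t)=(1-t/T)e^{At}x_0$, and by (6) it lies in $\mathcal Z$ when $T$ is large.

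## IV. QUANTITATIVE RESILIENCE

### A. Lower bound

**Theorem 1.** *Under Assumption 1,*

$$
r_q\ \ge\ \rho=\frac{z^P_{min}}{b^P_{max}}.
$$

*Proof.* Let $x(\cdot)$ solve (3) with control $\bar u(\cdot)$ and $x(T)=0$. Define

$$
y(t):=e^{(1-\rho)At}\,x(\rho t),\qquad 0\le t\le T/\rho .
$$

Then $y(0)=x_0$ and $y(T/\rho)=0$. The product rule gives

$$
\dot y=(1-\rho)Ay+\rho Ay+z=Ay+z,\qquad z(t):=\rho\,e^{(1-\rho)At}\,\bar B\bar u(\rho t). \tag{7}
$$

Since $\rho\le1$, (6) yields $\|z(t)\|_P\le\rho\,b^P_{max}=z^P_{min}$, and so $z(t)\in\mathcal Z$. By Proposition 1, $T_M^*(x_0)\le T/\rho$. Taking the infimum over $T$ gives $\rho\,T_M^*(x_0)\le T_N^*(x_0)$. ∎

This completes the proof of the bound, and of (2) in particular. The rest of the section shows why (1) had to be corrected and why the correction is optimal.

### B. The eigenvalue term

**Proposition 2.** *The scalar system $\dot x=-x+2u+w$, with $P=1$ and $Q=2$, satisfies the hypotheses of (1) and violates its conclusion.*

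*Proof.* Here $A=-1$ is Hurwitz, $\mathcal Z=[-1,1]$ and $\kappa=1$. Take $x_0=3$. The nominal input $u=w=-1$ gives $x(t)=6e^{-t}-3$, so $T_N^*(3)\le\ln2$. Against $w=1$, every control gives $\dot x\ge-x-1$, hence $x(t)\ge4e^{-t}-1$ and $T_M^*(3)\ge\ln4$. Therefore $r_q\le1/2<\kappa$. ∎

The error in [1] lies in the last step. The two reach-time estimates give $T_N^*/T_M^*\ge f(\|x_0\|_P)$, where

$$
f(s)=\kappa\,\frac{\ln(1+bs)}{\ln(1+cs)},\qquad b,c>0,\qquad \kappa\,\frac bc=\rho .
$$

This function tends to $\rho$ at $0$ and to $\kappa$ at infinity. Moreover, $\ln(1+bs)\ge\min(1,b/c)\ln(1+cs)$, because the logarithm is increasing and concave. Hence $\inf f=\min(\kappa,\rho)$, which gives (2). In [1] the increasing and decreasing cases of $f$ are interchanged, and this turns the minimum into a maximum. In particular, these two estimates do not yield Theorem 1 when $\kappa<\rho$.

**Remark 1.** The term $\kappa$ thus concerns distant initial states, where it can be replaced by $1$. If $A$ is Hurwitz and $0\in\operatorname{int}(\mathcal Z)$, choose $\tau>0$ with $e^{A\tau}\mathcal N\subseteq\mathcal Z$. Given a nominal trajectory $x$, system (5) can use $z=0$ until time $\tau$ and then follow $e^{A\tau}x(t-\tau)$. Hence $T_M^*\le T_N^*+\tau$. As $\|x_0\|_2\to\infty$, bounded inputs force $T_N^*\to\infty$, and so $T_N^*/T_M^*\to1$.

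### C. Upper bound and optimality

Let $h_\pm(v):=\|B^\top v\|_1\pm\|C^\top v\|_1$. A compact convex set is the intersection of its supporting half-spaces, and $\max_{u\in\mathcal U}v^\top Bu=\|B^\top v\|_1$. Therefore

$$
\mathcal N=\{x: v^\top x\le h_+(v)\ \ \forall v\in\mathbb S\},\qquad
\mathcal Z=\{x: v^\top x\le h_-(v)\ \ \forall v\in\mathbb S\}. \tag{8}
$$

Thus $0\in\operatorname{int}(\mathcal Z)$ if and only if $h_->0$ on $\mathbb S$. In that case the number

$$
r_0:=\min_{v\in\mathbb S}\frac{h_-(v)}{h_+(v)}
$$

lies in $(0,1]$ and satisfies $r_0\mathcal N\subseteq\mathcal Z$.

**Theorem 2.** *Under Assumption 1, $r_q\le r_0$. If in addition $e^{At}\mathcal N\subseteq\mathcal N$ for all $t\ge0$, then $r_q=r_0$.*

*Proof.* Fix $v\in\mathbb S$ and $0<r<r_q$. Choose $b\in\mathcal N$ with $v^\top b=h_+(v)$, and $w\in\mathcal W$ with $v^\top Cw=-\|C^\top v\|_1$. The constant nominal input $b$ steers the state $x_T:=-\int_0^Te^{-As}b\,ds$ to the origin at time $T$. As $T\to0$,

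$$
-v^\top x_T=h_+(v)\,T+O(T^2).
$$

For small $T>0$ we thus have $x_T\neq0$ and $T_M^*(x_T)\le T/r_q<T/r$. Against the constant input $w$, some control $u(\cdot)$ therefore steers $x_T$ to the origin at a time $\tau<T/r$. Since $v^\top(Bu(s)+Cw)\le h_-(v)$ and the inputs are bounded,

$$
-v^\top x_T=\int_0^\tau v^\top e^{-As}\big(Bu(s)+Cw\big)\,ds\ \le\ h_-(v)\,\frac Tr+O(T^2).
$$

Dividing by $T$ and letting $T\to0$ gives $r\le h_-(v)/h_+(v)$. As $r$ and $v$ were arbitrary, $r_q\le r_0$.

If $\mathcal N$ is invariant, repeat the proof of Theorem 1 with $r_0$ in place of $\rho$. The input in (7) then lies in $r_0\mathcal N\subseteq\mathcal Z$, so $r_q\ge r_0$. ∎

The equality applies in particular when $A=0$, a case solved in [3] for the loss of a single actuator. We now use Theorem 2 to show that Theorem 1 is optimal.

**Proposition 3.** *Let $A$ and $P\succ0$ satisfy $A^\top P+PA\preceq0$, and let $0<\zeta<\beta$ and $\varepsilon>0$. There exist matrices $B$ and $C$, possibly with many columns, such that $0\in\operatorname{int}(\mathcal Z)$, $z^P_{min}=\zeta$, $b^P_{max}=\beta$ and $r_q\le(1+\varepsilon)\zeta/\beta$.*

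*Proof.* We use the classical approximation of a ball by zonotopes (see [8]). The unit $P$-ball has support function $\|P^{-1/2}v\|_2$. By rotation invariance, this is a constant multiple of $\int_{\mathbb S}|\theta^\top P^{-1/2}v|\,d\theta$. The Riemann sums of the integral converge uniformly for $v\in\mathbb S$. Each has the form $\|G^\top v\|_1$ with $G\in\mathbb R^{n\times k}$, which is the support function of $\mathcal G:=G[-1,1]^k$. After rescaling, we can therefore choose $G$ such that $0\in\operatorname{int}(\mathcal G)$ and

$$
\min_{x\in\partial\mathcal G}\|x\|_P=1,\qquad R:=\max_{x\in\mathcal G}\|x\|_P<\min(1+\varepsilon,\ \beta/\zeta).
$$

Set $B:=\frac12(\beta/R+\zeta)G$ and $C:=\frac12(\beta/R-\zeta)G$. Then $h_+(v)=(\beta/R)\|G^\top v\|_1$ and $h_-(v)=\zeta\|G^\top v\|_1$. By (8), $\mathcal N=(\beta/R)\mathcal G$ and $\mathcal Z=\zeta\mathcal G$, so $b^P_{max}=\beta$ and $z^P_{min}=\zeta$. Theorem 2 gives $r_q\le R\zeta/\beta$. ∎

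In the remaining case $z^P_{min}=b^P_{max}$, we have $r_q=\rho=1$. The answer to Problem 1 is therefore $\rho$. Taking $(1+\varepsilon)\zeta/\beta<\kappa$ also shows that, for every Hurwitz $A$ and every Lyapunov pair $(P,Q)$, some choice of actuators violates (1).

**Remark 2.** The companion upper bound [1, Theorem 5] is a maximum of two terms, one of which is $1/\kappa$. It follows at once from $r_q\le1\le1/\kappa$.

## V. NUMERICAL RESULTS

The example of [1, Section V] regulates the temperatures of three adjacent rooms. Up to positive scalar factors, which affect neither $r_0$ nor the hypotheses of Theorem 2, its matrices are

$$
A=\begin{pmatrix}-11.35&5.08&0\\5.08&-10.49&5.41\\0&5.41&-11.68\end{pmatrix},\qquad
\bar B=\begin{pmatrix}200\,I_3&300\,I_3&350\,\mathbf 1\end{pmatrix}.
$$

The matrix $A$ is symmetric and diagonally dominant with a negative diagonal, so we may take $P=I_3$.

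We first check that $\mathcal N$ is invariant. Let $t\ge0$. The entries of $e^{At}$ are nonnegative, because the off-diagonal entries of $A$ are. Its row sums $s_i$ are at most $1$, because $\frac{d}{dt}e^{At}\mathbf 1=e^{At}A\mathbf 1\le0$ componentwise. The points of $\mathcal N$ are the vectors $x=500\,\xi+350\,\eta\mathbf 1$ with $\xi\in[-1,1]^3$ and $\eta\in[-1,1]$. For such a point,

$$
\big|(e^{At}x)_i-350\,\eta\big|\ \le\ 500\,s_i+350\,(1-s_i)\ \le\ 500,
$$

so $e^{At}x\in\mathcal N$.

Next, $h_+(v)=500\|v\|_1+350|\mathbf 1^\top v|$. The triangle inequality gives $h_+(v)\ge850|v_i|$ and $h_+(v)\ge850|\mathbf 1^\top v|$, with equality in both at $v=e_i$. A single lost column has the form $C=qe_i$ or $C=q\mathbf 1$, and $h_-(v)=h_+(v)-2|C^\top v|$. Hence $r_0=1-2q/850>0$. Assumption 1 holds, and Theorem 2 gives the exact values below.

| Lost actuator | $q$ | $r_q$ | Worst slowdown $1/r_q$ |
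|---|---|---|---|
| Solar heating and heat loss of one room | 200 | $9/17$ | $\approx1.89$ |
| Door and window of one room | 300 | $5/17$ | $3.4$ |
| Central heating and AC | 350 | $3/17$ | $\approx5.67$ |

For the door and window of room 1, the interval reported in [1] is $0.097\le r_q\le2.79$. The slowdowns computed there from one particular initial state are $2.6$ and $4.7$ for the last two rows, which is consistent with the table.

## VI. CONCLUSION

Under Assumption 1, replaying nominal trajectories at a lower speed proves $r_q\ge z^P_{min}/b^P_{max}$ without estimating either reach time. This bound contains the one that the argument of [1] establishes. The eigenvalue term of the printed statement must be dropped, and what remains is optimal for the data involved when the number of actuators is unrestricted.

We obtained the exact value of $r_q$ when the drift preserves the nominal input set. Without that invariance, our results place $r_q$ between $\rho$ and $r_0$, and its exact value remains to be found.

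## REFERENCES

Statement numbers in [1], [2] and [7] refer to the arXiv versions.

[1] J.-B. Bouvier and M. Ornik, "Quantitative resilience of linear systems," in *European Control Conference*, 2022. arXiv:2201.12278.

[2] J.-B. Bouvier and M. Ornik, "Resilience of linear systems to partial loss of control authority," *Automatica*, 2023. arXiv:2209.08034.

[3] J.-B. Bouvier, K. Xu, and M. Ornik, "Quantitative resilience of linear driftless systems," in *SIAM Conference on Control and its Applications*, 2021. arXiv:2101.12063.

[4] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM Journal on Control*, vol. 10, pp. 339–353, 1972.

[5] L. S. Pontryagin, "On linear differential games," parts 1 and 2, *Doklady Akademii Nauk SSSR*, vols. 174 and 175, 1967.

[6] O. Hájek, "Duality for differential games and optimal control," *Mathematical Systems Theory*, vol. 8, pp. 1–7, 1974.

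[7] M. Tucsnak, G. Wang, and C.-T. Wu, "Perturbations of time optimal control problems for a class of abstract parabolic systems," arXiv:1502.01840, 2015.

[8] E. D. Bolker, "A class of convex bodies," *Transactions of the American Mathematical Society*, vol. 145, pp. 323–345, 1969.
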